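# HOW MANY NULL STEPS MUST BE INFEASIBLE IN NONSMOOTH CONVEX CONSTRAINED OPTIMIZATION?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constrained bundle method can keep its serious steps feasible while its null steps call the oracle outside the feasible set. We ask how many infeasible calls are unavoidable when at most $T$ calls are allowed in total. We consider convex problems in $\mathbb R^n$ with a 1-Lipschitz constraint that has slack $\sigma$ at the origin, a feasible set in the unit ball, and an objective of range at most one on that set. The target accuracy is $\varepsilon$. For deterministic methods, and for $T$ at least a logarithmic factor above the cutting-planes complexity, we determine the answer up to logarithmic factors. It is $\min\{n,(\sigma\varepsilon T)^{-2}\}$ while $T$ is below the threshold $\sigma^{-1}\min\{n,\varepsilon^{-2/3}\}$, and zero beyond it. Where the second term gives the minimum, the bounds agree up to a constant. In sufficiently high dimension, the lower bound $(\sigma\varepsilon T)^{-2}$ also holds for randomized methods. Only oracle calls are counted.

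**Key words.** constrained optimization, nonsmooth convex optimization, bundle methods, oracle complexity.

**AMS subject classifications.** 90C25, 90C60, 65K05

## 1. Introduction and motivation

Let $f,c:\mathbb R^n\to\mathbb R$ be convex, possibly nondifferentiable, and consider

$$\min f(x)\quad\text{subject to}\quad c(x)\le 0,\tag{1.1}$$

with feasible set $D$ and optimal value $\bar f$. When called at $y$, an oracle returns $f(y)$, $c(y)$ and an arbitrary subgradient of each function. The call is *infeasible* if $y\notin D$.

Sagastizábal and Solodov [16] solve (1.1) by applying bundle steps to an improvement function centered at the last serious iterate. From a feasible start all their serious iterates are feasible [16, Prop. 4.1], as in the earlier methods [11, 7]. They motivate this "feasible mode" by applications whose data may be undefined outside $D$.

The guarantee does not cover null steps. From a strictly feasible start, the first model in [16] contains no information about $c$, and nothing keeps the first trial point in $D$. If infeasible calls are costly, one would like to know how many of them are really needed, and how many feasible calls each of them saves.

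To make this precise, we normalize the problem as follows:

* **(A1)** $c$ is 1-Lipschitz and $c(0)\le-\sigma$;
* **(A2)** $D$ lies in the unit ball centered at $0$;
* **(A3)** $f\le \bar f+1$ on $D$.

Throughout, $0<\sigma,\varepsilon\le1/16$, and these numbers are known. An *$\varepsilon$-solution* is a point $y\in D$ with $f(y)\le\bar f+\varepsilon$. A method *succeeds* if it calls the oracle at such a point. (An unevaluated output would cost one more feasible call.)

Let $\mathcal M(T)$ be the least $m$ such that some deterministic method succeeds, for every problem satisfying (A1)–(A3) and every oracle, with at most $T$ calls of which at most $m$ are infeasible. Put

$$N(t):=n\log\Big(1+\frac1{nt^2}\Big),\qquad N:=N(\sigma\varepsilon),\qquad S:=\frac1\sigma\min\{n,\varepsilon^{-2/3}\}.$$

We prove that, for an absolute constant $C$, all $n\ge7$ and all $T\ge CN\log(1/\varepsilon)$,

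$$\frac1C\min\Big\{n,\frac1{(\sigma\varepsilon T)^2}\Big\}\le\mathcal M(T)\le C\min\Big\{N,\frac1{(\sigma\varepsilon T)^2}\Big\}\quad\text{if }T\le S/C,\tag{1.2}$$

$$\mathcal M(T)=0\quad\text{if }T\ge CS\log^2\frac1{\sigma\varepsilon}.\tag{1.3}$$

Note that $N\le\min\{(\sigma\varepsilon)^{-2},3n\log(1/(\sigma\varepsilon))\}$, while every deterministic method needs at least a constant times $\min\{n,(\sigma\varepsilon)^{-2}\}$ calls (Remark 5.5). So the gaps in (1.2)–(1.3) and the ranges of $T$ left out are all logarithmic.

For example, take $\sigma=\varepsilon$ and $n\approx1/\varepsilon$, and ignore logarithms.

* The problem can be solved with $\varepsilon^{-1}$ calls, but then $\varepsilon^{-1}$ of them must be infeasible. Raising the budget to $\varepsilon^{-3/2}$ does not change this.
* For $\varepsilon^{-3/2}\le T\le\varepsilon^{-5/3}$, the number of infeasible calls falls like $\varepsilon^{-4}T^{-2}$.
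* At $T\approx\varepsilon^{-5/3}$, it drops from $\varepsilon^{-2/3}$ to zero.

In general, an allowance well below $\min\{n,\varepsilon^{-2/3}\}$ infeasible calls saves at most logarithmic factors over no allowance at all. When $n\ge C(\sigma\varepsilon T)^{-6}\log T$, the lower bound in (1.2) also holds in expectation for randomized methods (Theorem 5.7).

Earlier work mostly treats the two ends of this trade-off. Without restrictions on the calls, the classical theory is in [13], and Obozov and Gasnikov [15] show that $N(t)$ is the exact order of complexity of finding a point, by separation, in a convex set containing a ball of radius $t$. At the other end are "safe" methods, which make no infeasible calls. Those in [19, 20] assume smooth data. For nonsmooth data, the closest result is that of Hutchinson and Alizadeh [6]. Applied to a fixed Lipschitz objective, their method uses $O(\varepsilon^{-2})$ feasible calls, with a constant polynomial in $1/\sigma$. Work on long-term constraints, starting with [10], bounds the sum of the constraint values rather than the number of violations. We know of no earlier lower bound on that number in terms of $T$.

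Several of our tools are borrowed. Evaluating at running averages of an auxiliary sequence goes back to [14, 8, 5]. Gaussian-weighted centroids were used to limit movement in [3]. The exponent $2/3$ is familiar from ball-oracle acceleration [4], and the staggered pieces in our hard instances come from [12]. Our deterministic adversary uses space dilation [17]. What we add is a way to charge each infeasible call to a long move of the centroid, and instances that make either an infeasible call or many feasible ones the price of each step of progress.

Section 2 collects facts about the improvement function and about centroids. The algorithm is defined in Section 3 and analyzed in Section 4. Section 5 contains the lower bounds.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $s^+:=\max\{s,0\}$. Logarithms are natural unless indicated. The constants in $O(\cdot)$ and the letter $C$ are absolute.

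## 2. Preliminaries

### 2.1. The improvement function

We use the improvement function of [16] for the rescaled constraint $c/\sigma$:

$$h_x(y):=\max\{f(y)-f(x),\,c(y)/\sigma\}.$$

Given $x\in D$ and $0<\eta\le1/6$, let

$$\varphi_f:=f-f(x)+2\eta,\qquad \varphi_c:=c/\sigma+2\eta .$$

Thus $h_x(y)\le-2\eta$ if and only if both functions are nonpositive at $y$.

**Lemma 2.1.** *Under* (A1)–(A3), *the following hold.*

(i) *$\varphi_f(0)\le2$ and $\varphi_c(0)\le2\eta-1$. At the point $(1-2\eta)x$, we have $\varphi_f\le4\eta$ and $\varphi_c\le0$.*

(ii) *If $f(x)\ge\bar f+6\eta$, then $\{h_x\le-2\eta\}$ contains a ball of radius $2\sigma\eta$ whose center has norm at most one.*

*Proof.* Item (i) follows from convexity, $f(0)-f(x)\le1$, $c(0)\le-\sigma$ and $c(x)\le0$.

For (ii), let $\bar x$ solve (1.1) and let $\|w\|\le\sigma/2$. Then $c(w)\le-\sigma/2$, so $f(w)\le\bar f+1$. At $y=(1-4\eta)\bar x+4\eta w$ we get $c(y)\le-2\sigma\eta$ and $f(y)\le\bar f+4\eta\le f(x)-2\eta$. □

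### 2.2. Centers of the bundle

We need three known facts.

* For a log-concave probability density, every half-space containing the centroid has probability at least $1/e$ [9].
* A density proportional to $\exp(-\nu\|y\|^2/2+\langle b,y\rangle)$ on a convex set has variance at most $1/\nu$ in every unit direction [2].
* For a centered Gaussian measure, the measure of an intersection of symmetric slabs is at least the product of their measures [18].

Fix $0<t\le1/2$. Let $\nu:=N(t)\ge1$, and let $\mu$ be the centered Gaussian measure with covariance $I/\nu$. Start from $P_0=\mathbb R^n$. As long as $\mu(P_i)\ge e^{-2\nu}$, let the *center* $z^i\in P_i$ be the centroid of $\mu$ restricted to $P_i$, and let

$$P_{i+1}=P_i\cap\{\ell_i\le0\},$$

where $\ell_i$ is any affine function with $\ell_i(z^i)>0$.

**Lemma 2.2.** *In this process:*

(i) *at most $6\nu$ cuts are made;*

(ii) *$\sum_l\|z^{i_{l+1}}-z^{i_l}\|^2\le4$ for any indices $i_0\le i_1\le\cdots$ of centers; in particular, $\|z^i\|\le2$;*

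(iii) *if $P_i$ contains a ball of radius $2t$ whose center has norm at most one, then $\mu(P_i)\ge e^{-2\nu}$.*

*Proof.* Each cut multiplies the measure by at most $1-1/e$. So there are at most $1+4.4\nu\le6\nu$ cuts.

For (ii), let $i<j$ and write $z^j-z^i=d\,w$ with $\|w\|=1$. Let $Y$ have the law of $\mu$ conditioned on $P_i$. The variance bound, applied to all exponential tilts of this law, gives the first inequality below. Jensen's inequality on $P_j$ gives the second:

$$e^{\theta^2/(2\nu)}\ge\mathbb E\,e^{\theta\langle w,Y-z^i\rangle}\ge\frac{\mu(P_j)}{\mu(P_i)}\,e^{\theta d}.$$

Taking $\theta=\nu d$ yields $d^2\le(2/\nu)\log(\mu(P_i)/\mu(P_j))$. These bounds telescope to at most $4$. The last assertion follows from $z^0=0$.

For (iii), let $x^*$ be the center of the ball. Then $P_i\supset x^*+Q$, where $Q$ is an intersection of at most $6\nu$ symmetric slabs of half-width $2t$. By symmetry of $Q$, we have $\mu(x^*+Q)\ge e^{-\nu/2}\mu(Q)$.

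Let $\mu'$ be the centered Gaussian measure with covariance $t^2I$. Since $\nu\le t^{-2}$, comparing densities gives $\mu(Q)\ge(\nu t^2)^{n/2}\mu'(Q)$. The inequality $\log(1+v)\ge v/(1+v)$ with $v=1/(nt^2)$ shows that $(\nu t^2)^{n/2}\ge e^{-\nu/2}$. Each slab has $\mu'$-measure greater than $0.95$, so $\mu'(Q)\ge0.95^{6\nu}\ge e^{-\nu}$. Multiplying the three estimates proves (iii). □

The count in (i) is of the order already known from [15]. We need this particular center because of (ii).

## 3. Defining the algorithm

The algorithm runs in *phases*, each with a fixed $\eta$. It keeps a feasible serious iterate $x$, which defines $\varphi_f$ and $\varphi_c$. It also keeps a polyhedron $P$ with center $z$, managed as in Section 2.2 with $t=\sigma\eta$.

In general the oracle is not called at $z$. Instead, a feasible point moves toward a target built from $z$, and each call either justifies the move or cuts $z$ off.

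**Procedure 3.1** ($\mathrm{Pass}(p^0,a,\gamma,\bar\pi)$, with $\gamma\in(0,1]$ and $\bar\pi\in(0,1)$).

**Step 0.** *Initialization.* Set $p:=p^0$ and $\pi:=1$.

**Step 1.** *Trial point.* Set $v:=(1-\gamma)a+\gamma z$ and choose $\beta\in(0,1]$. Call the oracle at $y:=(1-\beta)p+\beta v$. Let $\ell_f,\ell_c$ be the resulting linearizations of $\varphi_f,\varphi_c$ at $y$.

**Step 2.** *Advance.* If $\ell_c(z)\le0$ and $\ell_f(z)\le0$, set $p:=y$ and $\pi:=(1-\beta)\pi$. In that case, return $p$ if $\pi\le\bar\pi$, and go to Step 1 if not.

**Step 3.** *Null step.* Otherwise, intersect $P$ with $\{\ell_c\le0\}$ if $\ell_c(z)>0$, and with $\{\ell_f\le0\}$ if not. If $\mu(P)<e^{-2\nu}$, end the phase. Otherwise update $z$ and go to Step 1.

The *safe stepsize* is $\beta=\min\{1,|c(p)|/\|v-p\|\}$, with $\beta=1$ if $v=p$. By (A1), it gives a feasible $y$ whenever $p$ is feasible.

Let $\eta_j:=2^j\varepsilon/6$, and let $J$ be the least integer with $12\eta_J\ge1$. Then $\eta_J<1/6$ and $J+1\le\log_2(2/\varepsilon)$.

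**Algorithm 3.2.** Call the oracle at $0$ and set $x:=0$. At the start of each phase, set $P:=\mathbb R^n$ and $z:=0$. Until the phase ends, repeatedly compute a point $x^+$ and make the *serious step* $x:=x^+$. There are four variants.

**(F)** *Fixed stepsize, with parameter $b>0$.* The phases are $\eta=\eta_J,\dots,\eta_0$. Use $\beta=\min\{1,\sigma\sqrt{b\eta\varepsilon}\}$ and $x^+=\mathrm{Pass}((1-2\eta)x,0,1,1/4)$.

**(A)** *Averaged targets.* The phases are the same. Use safe stepsizes, $\gamma=\eta^{2/3}$ and $K=\lceil3/\gamma\rceil$. Starting from $a^0=(1-2\eta)x$, compute $a^{i+1}=\mathrm{Pass}(0,a^i,\gamma,\gamma\eta/4)$, and take $x^+=a^K$.

**(R)** *Restarts.* There is one phase, with $\eta=\eta_0$. Use safe stepsizes and $x^+=\mathrm{Pass}(0,0,1,\eta/2)$, but return to Step 0 after every null step.

**(R1)** As (R), but with $\beta=1$.

Variant (F) produces the trade-off. Variants (A) and (R) make only feasible calls, and (R1) is a plain center-of-gravity method. No variant uses information about $f$ at infeasible points.

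**Lemma 3.3.** *During a pass, for $\varphi\in\{\varphi_f,\varphi_c\}$,*

$$\varphi(p)\le\pi\varphi(p^0)+(1-\pi)(1-\gamma)\varphi(a).\tag{3.1}$$

*In all variants, $\varphi_c(p)\le\pi\varphi_c(p^0)\le0$, and every serious step satisfies $h_x(x^+)\le-\eta$.*

*Proof.* At an advance, the linearization $\ell$ of $\varphi$ satisfies $\ell\le\varphi$, $\ell(y)=\varphi(y)$ and $\ell(z)\le0$. Hence

$$\varphi(y)=(1-\beta)\ell(p)+\beta(1-\gamma)\ell(a)+\beta\gamma\,\ell(z)\le(1-\beta)\varphi(p)+\beta(1-\gamma)\varphi(a),$$

and (3.1) follows by induction.

Lemma 2.1(i) gives $\varphi_c(p^0)\le0$. In (A) it also gives $\varphi_c(a^0)\le0$, and then $\varphi_c(a^i)\le0$ for all $i$ by (3.1). In the other variants $\gamma=1$. This proves the claim about $\varphi_c$.

It remains to show that $\varphi_f(x^+)\le\eta$. In (F), (3.1) gives $\varphi_f(x^+)\le4\eta/4$. In (R) and (R1), it gives $\varphi_f(x^+)\le2\cdot\eta/2$. In (A),

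$$\varphi_f(a^{i+1})^+\le\gamma\eta/2+(1-\gamma)\varphi_f(a^i)^+,$$

so $\varphi_f(a^K)\le\eta/2+4\eta e^{-3}\le\eta$. □

In particular, every infeasible call is a null step.

## 4. Complexity results

**Proposition 4.1.** *A phase has $O(N)$ null steps, and $f(x)<\bar f+6\eta$ when it ends. In* (F) *and* (A), *a phase has at most 12 serious steps.*

*Proof.* The first claim follows from Lemma 2.2(i), since $N(\sigma\eta)\le N(\sigma\varepsilon/6)\le36N$.

The value $f(x)$ decreases at serious steps, so all cuts of the phase remain valid for the current set $\{h_x\le-2\eta\}$. If $f(x)\ge\bar f+6\eta$, Lemmas 2.1(ii) and 2.2(iii) show that the phase cannot end.

Consequently, each phase of (F) or (A) starts with $f(x)\le\bar f+12\eta$. Each serious step gains at least $\eta$. □

The next result is the source of the inverse square law. An infeasible call made with a short step must cut the center off by a wide margin.

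**Proposition 4.2.** *A phase of* (F) *has at most $1+(\beta/(\sigma\eta))^2$ infeasible calls and at most $39/\beta$ advances.*

*Proof.* Suppose that $c(y)>0$. Then $\ell_c(y)>2\eta$, while $\ell_c(p)\le\varphi_c(p)\le0$. Since $y=(1-\beta)p+\beta z$, it follows that $\ell_c(z)>2\eta/\beta$.

Unless the phase ends, the next center satisfies $\ell_c\le0$. As $\ell_c$ is $(1/\sigma)$-Lipschitz, the center moves by more than $2\sigma\eta/\beta$. By Lemma 2.2(ii), this happens at most $(\beta/(\sigma\eta))^2$ times.

There are at most 13 passes, each with at most $\lceil\beta^{-1}\log4\rceil\le3/\beta$ advances. □

**Proposition 4.3.** *A phase of* (A) *has $O(\sigma^{-1}\eta^{-2/3}\log(1/\eta))$ advances. Variant* (R) *makes $O(\sigma^{-1}N\log(1/\varepsilon))$ calls, and* (R1) *makes $O(N)$ calls.*

*Proof.* Consider a pass with $p^0=0$ and safe stepsizes. Let $d$ be the diameter of the set of centers used since Step 0. Lemmas 3.3 and 2.1(i) give

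$$|c(p)|\ge\sigma\big(\pi+2\eta(1-\pi)\big)\ge\sigma\max\{\pi,2\eta\}.$$

Moreover, $p=(1-\pi)\bar v$, where $\bar v$ is a convex combination of the targets used since Step 0. Since $\|v\|\le2$ and $\|v-\bar v\|\le\gamma d$, we have $\|v-p\|\le2\pi+\gamma d$. Therefore $\beta\ge\sigma/(2+\gamma d/(2\eta))$, and the number of advances since Step 0 is at most

$$1+\frac1\sigma\Big(2+\frac{\gamma d}{2\eta}\Big)\log\frac1{\bar\pi}.\tag{4.1}$$

A phase of (A) has $q\le13K\le52/\gamma$ passes. The index ranges of their centers overlap only at endpoints. Lemma 2.2(ii) thus gives $\sum d^2\le4$, whence $\sum d\le2\sqrt q$. Summing (4.1) yields

$$O\big(\sigma^{-1}(\gamma^{-1}+\gamma^{1/2}\eta^{-1})\log(1/\bar\pi)\big)$$

advances. With $\gamma=\eta^{2/3}$, this is the first claim.

In (R) and (R1), the trial points following Step 0 are determined by $z$ and by values of $c$. Two serious steps with no null step between them would therefore produce the same point, contradicting Lemma 3.3. So Step 0 is executed $O(N)$ times. In (R) we have $d=0$, and (4.1) bounds the advances after each execution by $O(\sigma^{-1}\log(1/\varepsilon))$. In (R1), each execution is followed by one call. □

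**Theorem 4.4.** *Under* (A1)–(A3), *every variant of Algorithm 3.2 succeeds. With $L:=\log(1/\varepsilon)$, the numbers of calls are bounded as follows.*

| Variant | All calls | Infeasible calls |
|---|---|---|
| (F) | $O\big(NL+1/(\sigma\varepsilon\sqrt b)\big)$ | $12b+\log_2(2/\varepsilon)$ |
| (A) | $O\big(NL+\sigma^{-1}\varepsilon^{-2/3}L\big)$ | $0$ |
| (R) | $O(\sigma^{-1}NL)$ | $0$ |
| (R1) | $O(N)$ | $O(N)$ |

*Proof.* Propositions 4.1–4.3 show that every phase ends. After the last one, $x$ is an evaluated feasible point with $f(x)<\bar f+6\eta_0=\bar f+\varepsilon$. The null steps number $O(NL)$ in total.

In (F), phase $j$ has at most $1+b\varepsilon/\eta_j=1+6b\,2^{-j}$ infeasible calls and $O(1+2^{-j/2}/(\sigma\varepsilon\sqrt b))$ advances. Summing over $j$ gives the first row. The second row follows by summing Proposition 4.3 over the phases, and the last two are contained in that proposition. □

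## 5. Lower bounds

### 5.1. The hard instances

Write $y=(u,\xi)\in\mathbb R^{n-1}\times\mathbb R$, and put $s:=\xi+1/2$ and $\hat s:=s^++\varepsilon$. The origin has $s=1/2$. The objective is the linear function $f(y)=s$. The constraint is a maximum of several pieces, one of which is

$$c_0(y):=\max\{\|y\|-1,\,-s,\,s-1\}.$$

This piece ensures (A2), (A3) and $\bar f\ge0$.

Let the integer $k\ge1$ and the number $r$ satisfy

$$15\sigma\le r\le1,\qquad160\,r\varepsilon k^{3/2}\le1.\tag{5.1}$$

Put $\alpha:=16\sigma\varepsilon\sqrt k$, so that $10\alpha r\le\sigma/k$. For orthonormal vectors $e_1,e_1',\dots,e_k,e_k'$ in $\mathbb R^{n-1}$, define the convex functions

$$\psi_i(y):=\alpha\langle e_i,u\rangle+8\sigma\varepsilon-\frac{i\sigma\varepsilon}k-\sigma\min\Big\{\Big(3+\frac ik\Big)s,\;4s\Big\}.$$

**Lemma 5.1.** *The following hold.*

(i) *Each $\psi_i$ is $\frac12$-Lipschitz, and $\psi_i(0)\le-\sigma$.*

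(ii) *For any signs and any $k'\le k$, the point $\bar y$ with $s=0$ and $\bar u=\frac1{2\sqrt k}\sum_{i\le k'}(-e_i\pm e_i')$ satisfies $c_0(\bar y)=0$ and $\psi_i(\bar y)\le0$ for $i\le k'$.*

(iii) *Let $\langle e_j,u\rangle\ge-8r\hat s$. Then $\psi_i(y)\le\psi_j(y)$ for every $i>j$ with $\langle e_i,u\rangle\le2r\hat s$. Moreover,*

$$\max\{c_0(y),\psi_j(y)\}\ge\max\{-s,-5\sigma s\},\tag{5.2}$$

*and the left-hand side is positive if $s\le\varepsilon$.*

*Proof.* By (5.1), $\alpha+4\sigma\le1/150+4/15$. Also $\psi_i(0)\le8\sigma\varepsilon-3\sigma/2$. This gives (i).

Item (ii) follows from $\|\bar y\|^2\le3/4$ and $\alpha\langle e_i,\bar u\rangle=-8\sigma\varepsilon$.

For (iii), observe that

$$\psi_i(y)-\psi_j(y)=\alpha\langle e_i-e_j,u\rangle-\frac{(i-j)\sigma}{k}\,\hat s\le\Big(10\alpha r-\frac\sigma k\Big)\hat s\le0.$$

If $s<0$, then $c_0(y)\ge-s>0$. If $s\ge0$, then $8\alpha r\le\sigma$ gives $\psi_j(y)\ge6\sigma\varepsilon-5\sigma s$. The remaining assertions follow. □

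The functions $\psi_i$ force a method to move along $k$ directions that are revealed one at a time. We add steep affine pieces, called *walls*, to make fast moves infeasible.

### 5.2. Deterministic methods

**Proposition 5.2.** *Let $k=2m$ for an integer $m\ge1$ with $7m\le n$. Assume* (5.1), *and let $T\le kr/(44\sigma)$. Then $\mathcal M(T)\ge m$.*

*Proof.* We may assume that the method never repeats a call. Put $\delta:=15\sigma/r\le1$, and note that $T\delta\le m\log2$.

*The state.* The adversary works in rounds, indexed by $j$. It maintains a subspace $E\subset\mathbb R^{n-1}$ with orthogonal projector $\Pi_E$, a centered ellipsoid $\mathcal E\subset E$ with gauge $\|\cdot\|_{\mathcal E}$, and a number $\omega$. Its current constraint is the maximum of $c_0,\psi_1,\dots,\psi_j$ and the walls added so far.

To *remove* a vector means to replace $E$ by the subspace of $E$ orthogonal to it, and $\mathcal E$ by its orthogonal projection onto that subspace. To *open a round* means to increase $j$, choose orthonormal $e_j,e_j'\in E$, remove both, and set $\omega:=4r$.

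Initially $E=\mathbb R^{n-1}$, $\mathcal E$ is the ball of radius $r$, and round 1 is opened. Define the seminorm

$$G(u):=\max\Big\{\|\Pi_Eu\|_{\mathcal E},\ \frac{|\langle e_j,u\rangle|+|\langle e_j',u\rangle|}{\omega}\Big\}.$$

Each time a call is answered, the following will hold:

$$\begin{gathered}\text{the semiaxes of }\mathcal E\text{ lie in }[r,2r],\qquad4r\le\omega\le8r,\\ G(u)\le s^+\ \text{ at every call so far, including the current one.}\end{gathered}\tag{5.3}$$

Removals preserve (5.3). So does opening a round, because $\|\Pi_Eu\|\le2rs^+$ at all these calls.

*The updates.* A new call $y$ is *cautious* if $G(u)\le(1+\delta)s$, and *bold* otherwise.

If it is cautious, multiply $\omega$ by $1+\delta$. If $\Pi_Eu\ne0$, also dilate $\mathcal E$ by the factor $1+\delta$ along $\Pi_Eu$, in coordinates in which $\mathcal E$ is a ball. The new ellipsoid contains the old one, its volume is $1+\delta$ times larger, and now $G(u)\le s$. Remove every principal axis whose semiaxis exceeds $2r$. If $\omega>8r$, open a round. Then (5.3) holds.

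If the call is bold and $s\ge0$, choose $g\in\partial G(u)$ that either lies in $E$ or has the form $(\pm e_j\pm e_j')/\omega$. Then $\langle g,\cdot\rangle\le G$, with equality at $u$, and $\|g\|\le1/r$. Add the wall

$$w:=\frac r3\big(\langle g,u\rangle-(1+\delta)s\big),$$

regarded as a function of $(u,s)$. It is positive at the current call. If $g\in E$, remove $g$.

After any bold call, whatever the sign of $s$, remove $u$ and open a round. Now $G(u)=0$, so (5.3) holds. Every bold call is infeasible, because of its wall or because $s<0$.

In all cases, answer with the value and a subgradient of the updated constraint. Stop after $T$ calls, or after the $m$-th bold call.

*The construction fits.* A round closed by $\omega>8r$ contains more than $(\log2)/\delta$ cautious calls, so there are at most $m-1$ such rounds. Hence at most $1+m+(m-1)=k$ rounds are opened.

Let $\Psi\ge0$ be the sum of $\log(\lambda/r)$ over the semiaxes $\lambda$ of $\mathcal E$. It starts at zero and gains at most $\delta$ per cautious call. By eigenvalue interlacing, it does not increase under projections. It loses more than $\log2$ when a long axis is removed, so at most $m-1$ long axes are removed.

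In total, $E$ loses at most $2k+2m+(m-1)\le n-1$ dimensions. Thus all the required choices are possible.

*The answers are consistent.* Let $c$ be the final constraint, and let $y$ be a call answered when the round index was $j$. By (5.3), $|\langle e_j,u\rangle|\le8rs^+$. For $i>j$, the vector $e_i$ belonged to $E$ at that time, so $|\langle e_i,u\rangle|\le2rs^+$. Lemma 5.1(iii) gives $\psi_i(y)\le\psi_j(y)$.

For any later wall, (5.3) at the time of its creation gives

$$w(y)\le\frac r3\big(s^+-(1+\delta)s\big)\le\max\{-s,-5\sigma s\}.$$

By (5.2), this does not exceed the reported value. Later pieces therefore leave that value unchanged, and the reported subgradient belongs to $\partial c(y)$.

*The instance is admissible and unsolved.* Each wall is 1-Lipschitz and is at most $-\sigma$ at the origin. Together with Lemma 5.1(i), this gives (A1).

Take $\bar y$ as in Lemma 5.1(ii), with $k'$ the number of rounds. A wall normal chosen in $E$ is orthogonal to all $e_i,e_i'$, and hence to $\bar u$. Each round $j$ creates at most one wall. If its normal is $g=(\pm e_j\pm e_j')/\omega$, give $e_j'$ the opposite sign in $\bar u$. Then $\langle g,\bar u\rangle\le0$. So $\bar y$ is feasible and $\bar f=0$.

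By Lemma 5.1(iii), every feasible call had $s>\varepsilon$. Thus the method either made $m$ infeasible calls or did not succeed within $T$ calls. □

**Theorem 5.3.** *There is a constant $C$ such that, if $n\ge7$ and $\min\{n,(\sigma\varepsilon)^{-2}\}\le T\le S/C$, then*

$$\mathcal M(T)\ge C^{-1}\min\{n,(\sigma\varepsilon T)^{-2}\}.$$

*Proof.* Let $m_0:=\min\{n/7,(10^4\sigma\varepsilon T)^{-2}\}$. The lower bound on $T$ gives $m_0\le T$. The upper bound gives $n\ge C\sigma T$ and

$$(\sigma\varepsilon T)^{-2}\ge C^2\varepsilon^{-2/3}\ge C^2\max\{1,C\sigma T\}.\tag{5.4}$$

So $m_0\ge\max\{1,44\sigma T\}$ if $C$ is large.

Set $m:=\lfloor m_0\rfloor\ge m_0/2$, $k:=2m$ and $r:=22\sigma T/m$. Then $22\sigma\le r\le1$ and $160r\varepsilon k^{3/2}\le10^4\sigma\varepsilon T\sqrt m\le1$. Proposition 5.2 applies. □

We can now combine the upper and lower bounds.

**Theorem 5.4.** *There is a constant $C$ such that* (1.2) *and* (1.3) *hold for all $n\ge7$, $0<\sigma,\varepsilon\le1/16$ and $T\ge CN\log(1/\varepsilon)$. In particular, if such a $T$ satisfies $1/(\sigma\varepsilon\sqrt n)\le T\le S/C$, then $\mathcal M(T)=\Theta((\sigma\varepsilon T)^{-2})$.*

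*Proof.* Since $N\ge(\log2)\min\{n,(\sigma\varepsilon)^{-2}\}$, Theorem 5.3 gives the lower bound in (1.2).

For the upper bound, use the better of (R1) and (F), with $b$ a sufficiently large constant times $(\sigma\varepsilon T)^{-2}$. By (5.4), the term $\log_2(2/\varepsilon)$ in Theorem 4.4 is $O((\sigma\varepsilon T)^{-2})$.

For (1.3), use the better of (A) and (R), together with $N\le3n\log(1/(\sigma\varepsilon))$. □

**Remark 5.5.** The classical argument of [13] shows that no deterministic method always succeeds in $k\le\min\{(n-1)/2,(32\sigma\varepsilon)^{-2}\}$ calls. At call $i$, add to $c_0$ the piece $16\sigma\varepsilon\sqrt k\,\langle e_i,u\rangle+8\sigma\varepsilon-4\sigma s$. Choose the unit vector $e_i$ orthogonal to the earlier ones and to the $u$-parts of the first $i$ calls. Later pieces do not change earlier values, and every feasible call has $s\ge2\varepsilon$. Yet the point with $u=-\frac1{2\sqrt k}\sum_ie_i$ and $s=0$ is feasible.

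### 5.3. Randomized methods

The walls above were placed after the calls were seen. In high dimension, they can be drawn in advance.

**Proposition 5.6.** *Assume* (5.1), *$1\le T\le kr/(3600\sigma)$ and $n\ge16(r\varepsilon)^{-2}\log(48k^2T)$. Suppose that a randomized method makes at most $T$ calls, and succeeds with probability at least $2/3$ for every problem satisfying* (A1)–(A3) *and every oracle. Then on some such instance it makes at least $k/10$ infeasible calls in expectation.*

*Proof.* Draw a uniformly random orthonormal system $e_1,e_1',\dots,e_k,e_k'$. Independently, draw independent $\omega_1,\dots,\omega_k$, uniform on $[5r,6r]$. Define

$$w_j(y):=\tfrac1{15}\big(\langle e_j'-e_j,u\rangle-\omega_j(s+\varepsilon)\big).$$

Let $c$ be the maximum of the list $c_0,\psi_1,w_1,\dots,\psi_k,w_k$. The oracle returns a subgradient of the first maximal entry, chosen by a fixed rule depending only on that entry and the point.

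Each $w_j$ is $\frac12$-Lipschitz and satisfies $w_j(0)\le-\sigma$, so (A1) holds. The point in Lemma 5.1(ii), with $k'=k$ and all signs negative, is feasible. Thus $\bar f=0$.

*A simulation.* Run the method in rounds. In round $j$, answer using only the entries of the list up to $\psi_j$. The round ends at its first call with

$$c_0(y)>0\quad\text{or}\quad w_j(y)>-5\sigma s.$$

That call is answered using the entries up to $\psi_{j+1}$, or ends the simulation if $j=k$.

Let $\mathcal F_j$ be generated by the method's random seed and the parameters of the entries up to $\psi_j$. The *planned calls* of round $j$ are those that the method would make if this round never ended. There are none if the round never starts. The planned calls are $\mathcal F_j$-measurable, and the actual calls of the round form an initial segment of them.

Let $\mathcal G$ be the event that, for every $j$ and every planned call of round $j$,

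$$|\langle e,u\rangle|\le\tfrac12r\varepsilon\|u\|\qquad\text{for all }e\in\{e_j'\}\cup\{e_i,e_i':i>j\}.$$

Given $\mathcal F_j$, each such $e$ is uniform on the unit sphere of a subspace of dimension $d\ge n-2k\ge n/2$. The spherical cap bound $\mathbb P(|\langle e,u\rangle|>\zeta\|u\|)\le2e^{-d\zeta^2/2}$ from [1] gives

$$\mathbb P(\mathcal G^c)\le4k^2T\,e^{-nr^2\varepsilon^2/16}\le1/12.$$

*On $\mathcal G$, the simulation is the true run.* Consider a call of round $j$, other than the one ending round $k$. If $\|y\|>2$, then $c_0(y)>\|y\|/2$, which exceeds every other entry. The answer is then correct and the call is infeasible.

Suppose that $\|y\|\le2$. The inner products above are then at most $r\varepsilon$ in absolute value. Using $15\sigma\le r\le1$, we get

$$w_i(y)\le\max\{-s,-5\sigma s\}\qquad\text{for }i>j.$$

If the call ends the round, Lemma 5.1(iii) applies with index $j+1$. Otherwise $s\ge0$ and $w_j(y)\le-5\sigma s\le0$. This gives $\langle e_j,u\rangle\ge-7r\hat s$, and the lemma applies with index $j$. In both cases, no omitted entry exceeds the reported value, and $y$ is not an $\varepsilon$-solution.

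Hence, on $\mathcal G$, success requires all $k$ rounds to end.

*Most rounds are expensive.* Call round $j$ *lucky* if one of its first $\lfloor r/(900\sigma)\rfloor$ planned calls satisfies $s\ge0$ and $-5\sigma s<w_j(y)\le0$. Given $\mathcal F_j$ and $e_j'$, this condition for one call confines $\omega_j$ to an interval of length at most $75\sigma$. So a round is lucky with probability at most $1/12$. By Markov's inequality, the probability that at least $k/2$ rounds are lucky is at most $1/6$.

With probability at least $2/3-1/12-1/6=5/12$, the event $\mathcal G$ occurs, all $k$ rounds end, and fewer than $k/2$ are lucky. At most $900\sigma T/r\le k/4$ rounds have more than $r/(900\sigma)$ calls. Thus at least $k/4$ rounds are neither lucky nor long, and each of them ends with an infeasible call.

The expected number of infeasible calls is therefore at least $5k/48\ge k/10$ on average over the instances, and hence for one of them. □

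**Theorem 5.7.** *There is a constant $C$ with the following property. Let*

$$(\sigma\varepsilon)^{-2/3}\le T\le\frac{\varepsilon^{-2/3}}{C\sigma},\qquad n\ge C(\sigma\varepsilon T)^{-6}\log T.$$

*Suppose that a randomized method makes at most $T$ calls, and succeeds with probability at least $2/3$ for every problem satisfying* (A1)–(A3) *and every oracle. Then on some such instance it makes at least $C^{-1}(\sigma\varepsilon T)^{-2}$ infeasible calls in expectation.*

*Proof.* Set $k:=\lfloor(6\cdot10^5\sigma\varepsilon T)^{-2}\rfloor$ and $r:=3600\sigma T/k$. The lower bound on $T$ gives $k\le T$, so $r\ge15\sigma$. The upper bound gives (5.4), so $k\ge1$ and $r\le1$ for large $C$. Moreover,

$$160r\varepsilon k^{3/2}=576000\,\sigma\varepsilon T\sqrt k\le1,\qquad(r\varepsilon)^{-2}\le(\sigma\varepsilon T)^{-6}.$$

Finally, $\log(48k^2T)=O(\log T)$. Proposition 5.6 applies. □

## 6. Concluding remarks

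Feasibility of the serious steps and feasibility of the null steps have very different costs. Under (A1)–(A3), and in the ranges stated in Theorems 5.4 and 5.7:

* a deterministic method whose budget is well below $S$ needs at least a constant times $\min\{n,\varepsilon^{-2/3}\}$ infeasible calls, even for a linear objective;
* for $1/(\sigma\varepsilon\sqrt n)\le T\le S/C$, the least number $m$ of infeasible calls satisfies $mT^2=\Theta((\sigma\varepsilon)^{-2})$;
* in sufficiently high dimension, randomization does not improve this relation;
* the upper bounds are attained with feasible serious steps that decrease an improvement function.

Two logarithmic gaps remain for deterministic methods: the factor between $n$ and $N$ in (1.2), and the exact location of the drop near $T=S$. We do not know whether randomization helps in dimensions below those of Theorem 5.7.

Finally, Algorithm 3.2 uses exact Gaussian centroids, and we make no claim about its practical performance. Its analysis uses only the conclusions of Lemma 2.2 and the inclusion $z\in P$. A cheaply computable center and stopping test with the same guarantees would give an implementable method with the same bounds.
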